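\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{conj}{Conjecture}[section]

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \P {\mathbb{P}}
\def \D {\mathcal{D}}
\def \G {\mathcal{G}}
\def \x {\bm{x}}
\def \z {\bm{z}}
\def \bt {\bm{\theta}}
\def \bT {\bm{\Theta}}
\def \bl {\bm{\lambda}}
\def \bD {\bm{\Delta}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Local Label Sampling and the Cost of Many Classes\\ in Large-Scale Logistic Regression}
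\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampling methods for $K$-class logistic regression reduce the number of examples that are fitted. To select those examples, however, they score all $K$ classes at all $n$ data points. We study when this cost can be avoided without loss of statistical accuracy. We consider linear models with features in the unit ball of $\R^d$ and class parameters of norm at most $B$. For every dataset with $n>K$, we compute the norm-constrained maximum likelihood estimator to statistical precision with $nd\exp\{1.1B^2/\log(n/K)\}$ arithmetic operations, up to factors polynomial in $B$ and $\log n$. If $B=O(\log K)$, the usual factor $K$ therefore drops to $K^\delta$, for any $\delta>0$, once $n$ exceeds a suitable power of $K$. No conditioning assumption is needed, and the model may be misspecified. Under the planted orthogonal vectors conjecture, this range of $B$ cannot be enlarged. Let $B$ and $d$ be $\omega(\log K)$ and $K^{o(1)}$, and let $n=K^a$ for any fixed $a\ge2$. Then training in time $nK^{1-\delta}$ inflates the worst-case excess risk by a power of $K$. This holds for correctly specified models and for all predictors that score a class in time $nK^{-\delta}$.
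\end{abstract}

\section{Introduction}\label{sec:intro}

When a dataset is too large for the available computing power, it is natural to fit the model on a well-chosen part of it. For logistic regression there is a developed theory of how to choose that part \cite{fithian2014,wang2018,shen2021}. Local case-control sampling \cite{fithian2014} keeps the binary examples that surprise a pilot model. Han, Tan, Yang and Zhang \cite{han2020} treat $K$ classes. Their Local Uncertainty Sampling (LUS) keeps on average at most a fraction $1/\gamma$ of the data, and much less when most labels are easy to predict. Under a correct model, its asymptotic variance is at most $\gamma$ times that of the full-sample maximum likelihood estimator (MLE).

The purpose of this theory is to save computation, and it measures computation by the size of the subsample. This leaves out the cost of selection. With a pilot from the fitted model family, the acceptance probabilities for $n$ examples in $\R^d$ take $ndK$ operations to compute directly. That is the cost of a full gradient, and $K$ times the cost of reading the data. Han et al.\ use a cheaper pilot in one experiment, but their guarantee requires a consistent one. We ask whether any method can reach full-sample accuracy in much less time than one evaluation of the likelihood, and how close it can come to the cost of reading the data.

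A second line of work subsamples the classes. Importance sampling \cite{bengio2003,rawat2019}, noise-contrastive estimation \cite{ma2018,bamler2020} and candidate sets \cite{han2018} all give cheap gradient steps. Their accuracy depends on how well a proposal distribution matches the model. Mussmann, Levy and Ermon \cite{mussmann2017} use nearest neighbor search to draw from the model in sublinear time, examining at least about $\sqrt K$ classes per draw. Even free draws would not answer our question by standard arguments. The usual bound for stochastic gradient descent with parameters of norm $B$ is $O(KB^2/\varepsilon^2)$ steps for error $\varepsilon$. At the statistical precision $\varepsilon=dK/n$, this is quadratic in $n$. On the negative side, conditional lower bounds are known for solving some empirical risk minimization problems to very high accuracy \cite{backurs2017}, and for computing softmax attention with large entries \cite{alman2023}. They do not limit the statistical accuracy of a fast learner.

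We propose \emph{Local Label Sampling} (LLS), which repeats two steps for $O(B\log n)$ rounds:
\begin{itemize}
\item[(1)] it simulates a few labels for every example from the current pilot, using tables indexed by a short random sketch of the features;
\item[(2)] it updates the pilot by solving a quadratic problem that involves only the observed and simulated labels.
\end{itemize}
Because there are few rounds, each round can afford tables as large as the dataset. The more data there are, the finer the tables and the fewer classes we must score per example.

Our main contributions are the following. They concern linear models with features in the unit ball and class parameters of norm at most $B$.
\begin{itemize}
\item For every dataset with $n>K$ and every $\kappa\in(0,1]$, LLS comes within $\kappa dK/n$ of the maximal average log-likelihood in expectation. It uses $\kappa^{-1}B^2nd\exp\{1.1B^2/\log(n/K)\}$ operations, up to logarithmic factors (Theorem~\ref{thm:main}). For $B=O(\log K)$ the exponential is at most $K^\delta$, for any $\delta>0$, once $n$ exceeds a suitable power of $K$. We know of no earlier method with such a guarantee.
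\item LLS inherits the statistical behavior of the MLE (Corollary~\ref{cor:stat}). In the classical limit with a nonsingular design and $\kappa\to0$, the two estimators are asymptotically equivalent for every $K$, even under misspecification. In contrast, LUS can be inconsistent for misspecified models with $K>2$ \cite{han2020}.
\item Under the planted orthogonal vectors conjecture \cite{kpr2025}, the saving disappears when $B$ and $d$ are $\omega(\log K)$ and $K^{o(1)}$. For $n=K^a$ with any fixed $a\ge2$, a speedup by a power of $K$ then inflates the worst-case excess risk by a power of $K$ (Theorem~\ref{thm:lower}). The bound covers every learner that scores a class in time $nK^{-\delta}$, whether or not it subsamples or outputs a logistic model.
\end{itemize}

Several ingredients are borrowed. Refitting on data simulated from the current estimate is the idea of Monte Carlo maximum likelihood \cite{geyer1992}, and Han et al.\ propose the iteration of pilots as a topic for future work. Our contraction argument is a sampled version of the box-constrained Newton method \cite{cohen2017}; see also \cite{bach2010}. The quadratic problems are solved by the method of \cite{ssz2016}. The sampler combines sketch-indexed tables \cite{kor2000}, random hyperplanes \cite{charikar2002}, linear reconstruction from signs \cite{plan2013} and the independence Metropolis chain \cite{mengersen1996}. The lower bound uses random embedding to amplify a small advantage, in the spirit of \cite{hirahara2023}.

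\section{Preliminaries of Logistic Regression with Many Classes}\label{sec:prelim}

We observe $(\x_i,y_i)\in\R^d\times\{1,\ldots,K\}$ for $i=1,\ldots,n$. Throughout, $n>K\ge2$, $B\ge1$ and $\|\x_i\|\le1$, where $\|\cdot\|$ is the Euclidean norm. Logarithms are natural unless a base is shown. For $\bT=(\bt_1,\ldots,\bt_K)$ the model and the parameter space are
\[
p_{\bT}(k|\x)=\frac{e^{\bt_k^\top\x}}{\sum_{j=1}^Ke^{\bt_j^\top\x}},
\qquad
\Omega_B=\{\bT:\|\bt_k\|\le B\text{ for all }k\}.
\]
Intercepts are included through a constant feature. The identifiable parameters are the contrasts $\bt_k-\bt_K$, which we collect in the vector $c(\bT)$.

Let $\hat\bT_{full}$ maximize the average log-likelihood over $\Omega_B$, and define
\[
\hat L_n(\bT)=\frac1n\sum_{i=1}^n\log p_{\bT}(y_i|\x_i),
\qquad
\gap(\bT)=\hat L_n(\hat\bT_{full})-\hat L_n(\bT).
\]
In a regular, correctly specified model the true parameter has a gap of about $d(K-1)/(2n)$. We therefore say that a gap of $\kappa dK/n$, with $\kappa$ small, is \emph{statistical precision}.

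A distribution $\D$ of $(\x,y)$ with $\|\x\|\le1$ is \emph{correctly specified} if $\P_\D(y=k|\x)=p_{\bT^0}(k|\x)$ for some $\bT^0\in\Omega_B$. The \emph{excess risk} of a predictor $\hat p$ is then $\E_{\x}\KL(p_{\bT^0}(\cdot|\x)\,\|\,\hat p(\cdot|\x))$.

The scale $B\asymp\log K$ is the first at which labels become predictable. A class can have probability $1/2$ or more only if $e^{2B}\ge K-1$. Below this level LUS coincides with uniform sampling. Above it, the bound $e^{2B}$ on the cost of rejection sampling from uniformly proposed classes gives no saving.

We count arithmetic operations, comparisons, memory accesses, elementary function evaluations, and uniform or Gaussian random draws at unit cost.

\section{Label Sampling based Estimation}\label{sec:method}

Fix an integer $r\ge1$ and put $m=nr$. For $\bD=(\bD_1,\ldots,\bD_K)$ write $\Delta_i(k)=\bD_k^\top\x_i$. Given a pilot $\bl\in\Omega_B$, define the trust region
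\[
\mathcal C_{\bl}=\Big\{\frac{\bT-\bl}{4B}:\bT\in\Omega_B\Big\}.
\]
It is a product of $K$ balls of radius $1/4$, and it contains $\bm0$. Every $\bD\in\mathcal C_{\bl}$ satisfies $\bl+\bD\in\Omega_B$ and $\|\bD_k\|\le1/2$. One round has two steps.
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item For each $i\le n$ and $j\le r$, draw independent labels $u_{ij}$ and $u'_{ij}$ from $p_{\bl}(\cdot|\x_i)$.
\item Form the objective
\begin{equation}\label{eq:Q}
\hat Q(\bD)=\frac1m\sum_{i,j}\Big[\Delta_i(y_i)-\Delta_i(u_{ij})-\big(\Delta_i(u_{ij})-\Delta_i(u'_{ij})\big)^2\Big].
\end{equation}
Find $\hat\bD\in\mathcal C_{\bl}$ that maximizes $\hat Q(\bD)-\|\bD\|^2/(2m)$ up to an expected error of $1/m$. The next pilot is $\bl+\hat\bD$.
\end{enumerate}
A term with $y_i=u_{ij}=u'_{ij}$ is identically zero. Thus, as in LUS, an example that the pilot predicts correctly and confidently is usually dropped. In addition, every remaining term involves at most three classes.

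To derive Eq.~\eqref{eq:Q}, let $\E_i$ denote expectation over a label $u\sim p_{\bl}(\cdot|\x_i)$. Set
\[
\xi_i(k)=\Delta_i(k)-\E_i\Delta_i(u),\qquad
G(\bD)=\frac1n\sum_i\xi_i(y_i),\qquad
V(\bD)=\frac1n\sum_i\E_i\xi_i(u)^2.
\]
The true gain in log-likelihood and the mean of the objective are
\begin{align}
I(\bD):=\hat L_n(\bl+\bD)-\hat L_n(\bl)&=G(\bD)-\frac1n\sum_i\log\E_ie^{\xi_i(u)},\label{eq:I}\\
\E\hat Q(\bD)&=G(\bD)-2V(\bD).\label{eq:EQ}
\end{align}
Their linear parts agree, whatever the observed labels are. Moreover, the same quantity $V(\bD)$ controls both the curvature of $I$ and the simulation noise in $\hat Q$. In a direction where the likelihood is nearly flat, the noise is correspondingly small. This is why no condition number appears below.

\section{Finite-Sample Analysis}\label{sec:theory}

We first bound the number of rounds and labels, and then the cost of one label. The proofs are in Appendix~\ref{app:proofs}.

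\subsection{Convergence to the Full-Sample Estimator}

\begin{thm}[Convergence]\label{thm:conv}
Fix any dataset. Start from the pilot $\bm0$, run $T=\lceil24B\log m\rceil$ rounds, and call the result $\hat\bT_{LLS}$. Suppose that in each round, given the past, the joint law of the $2m$ simulated labels is within total variation distance $1/(2m)$ of the law in step (1). Then
\[
\E\gap(\hat\bT_{LLS})\le\frac{340\,B\log(1+m)}{r}\cdot\frac{dK}{n}.
\]
Step (2) can be carried out with $O(md\log m)$ operations per round.
\end{thm}

Up to factors polynomial in $B$ and $\log n$, fitting the model is thus no more expensive than simulating one label for each example.

\subsection{Sampling Strategy}\label{sec:sampler}

We now describe how to draw from $p_{\bl}(\cdot|\x)$. Append the coordinate $\sqrt{1-\|\x\|^2}$ to $\x$ and a zero to each $\bl_k$. This leaves the model unchanged and makes $\|\x\|=1$. For an integer $H\ge1$ and a tolerance $\beta\in(0,1)$, put
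\[
\Lambda=4\exp\Big(\frac{\pi B^2}{2H}\Big),\qquad R=\lceil\log_2(2K/\beta)\rceil,\qquad J=\lceil R\Lambda\log(2/\beta)\rceil.
\]

A \emph{table} is built from independent standard Gaussian vectors $\bm g_1,\ldots,\bm g_H\in\R^{d+1}$. It represents $\x$ by
\begin{equation}\label{eq:z}
\z(\x)=\frac{\sqrt{\pi/2}}{H}\sum_{l=1}^H\sign(\bm g_l^\top\x)\,\bm g_l .
\end{equation}
For each of the $2^H$ sign patterns, the table stores the corresponding distribution $p_{\bl}(\cdot|\z)$ and its cumulative sums. We build $R$ independent tables, with representatives $\z_1(\x),\ldots,\z_R(\x)$, and use the proposal
\[
q(k)=\frac1R\sum_{j=1}^Rp_{\bl}(k|\z_j(\x)).
\]
To draw a label, start at any class and take $J$ steps of the following chain. From class $k$, propose $k'\sim q$ and move to it with probability
\begin{equation}\label{eq:mh}
\min\Big\{1,\ e^{(\bl_{k'}-\bl_k)^\top\x}\,\frac{q(k)}{q(k')}\Big\}.
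\end{equation}
The normalizing constant of $p_{\bl}(\cdot|\x)$ is never computed.

\begin{thm}[Sampling Strategy]\label{thm:sampler}
Let $\bl\in\Omega_B$. The tables take $O(RK(Hd+2^H))$ operations to build, and one draw takes $O(RHd+J(d+R))$ operations. For any $N$ points of the unit ball, not necessarily distinct and chosen independently of the tables, the joint law of the $N$ draws is within total variation distance $N\beta$ of that of independent exact draws.
\end{thm}

The representative $\z(\x)$ need not be close to $\x$, and a single table may be badly wrong about some classes. It is enough that each class is underweighted by at most the factor $\Lambda$ in one of the tables. Taking $2^H\approx n/K$ makes a table about as large as the number of examples, and gives our main result.

\begin{thm}[Running Time]\label{thm:main}
Let $\kappa\in(0,1]$. For every dataset with $n>K$ and $\|\x_i\|\le1$, Algorithm~\ref{algo:LLS} returns $\hat\bT_{LLS}\in\Omega_B$ with
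\[
\E\gap(\hat\bT_{LLS})\le\kappa\,\frac{dK}{n}.
\]
The number of operations is
\begin{equation}\label{eq:time}
O\left(\frac{B^2\log^5(nB/\kappa)}{\kappa}\cdot nd\cdot\min\Big\{K,\ \exp\Big(\frac{1.1\,B^2}{\log(n/K)}\Big)\Big\}\right).
\end{equation}
In particular, for any $c_0,\delta>0$, the minimum is at most $K^\delta$ when $B\le c_0\log K$ and $n\ge K^{1+1.1c_0^2/\delta}$.
\end{thm}

\subsection{Statistical Efficiency and Model Misspecification}

Theorem~\ref{thm:main} makes no assumption on how the data arose. It has the following statistical consequences.

\begin{cor}\label{cor:stat}
Let $\hat\bT_{LLS}$ be the output of Algorithm~\ref{algo:LLS}.
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item For every dataset,
\[
\E\ \frac1n\sum_i\KL\big(p_{\hat\bT_{full}}(\cdot|\x_i)\,\|\,p_{\hat\bT_{LLS}}(\cdot|\x_i)\big)\le\kappa\,\frac{dK}{n}.
\]
\item Fix $d$, $K$ and $B$. Let the data be i.i.d.\ from any distribution with $\|\x\|\le1$ and $\E\x\x^\top\succ0$, and let $\kappa\to0$ as $n\to\infty$. Then
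\[
\sqrt n\,\big(c(\hat\bT_{LLS})-c(\hat\bT_{full})\big)\xrightarrow{p}\bm0 .
\]
\item For i.i.d.\ data from any correctly specified distribution, the expected excess risk of $p_{\hat\bT_{LLS}}$ is $O(BdK\log(Bn)/n)$, with an absolute constant.
\end{enumerate}
\end{cor}

Suppose the population likelihood has a maximizer in the interior of $\Omega_B$. Then the constraint is asymptotically inactive, and by part (2) LLS has the limit law of the ordinary MLE. Its variance factor is $\gamma=1$ in the notation of \cite{han2020}. Under misspecification it converges to the best parameter in the model, with the same sandwich covariance as the MLE. Inverse probability weighting \cite{shen2021} also restores consistency under misspecification, but in general at a larger variance.

\subsection{Hardness for Larger Norms}

When $n$ is a power of $K$, the saving in Eq.~\eqref{eq:time} disappears as soon as $B/\log K\to\infty$. We show that, under the following conjecture, the same is true for every method.

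An instance of the \emph{planted orthogonal vectors problem} consists of two lists of $M$ vectors in $\{0,1\}^D$, where $D=\alpha\log_2M$. Put $p_M=(1-2^{-4/\alpha})^{1/2}$. In a \emph{null} instance all entries are independent Bernoulli$(p_M)$ variables. In a \emph{planted} instance, one uniformly chosen vector from each list is redrawn. The coordinates of this pair are independent, and equal $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $p_M$, $p_M$ and $1-2p_M$.

\begin{conj}[K\"uhnemann, Polak and Rosen {\cite[Conjecture 1, for two lists]{kpr2025}}]\label{conj:ov}
For any $\alpha=\alpha(M)\to\infty$ and any $\eta>0$, no algorithm running in time $O(M^{2-\eta})$ recognizes both null and planted instances with a constant success probability above $1/2$ for all large $M$.
\end{conj}

We read the conjecture in the same model of computation as the learner. A \emph{learner} is a randomized algorithm that is trained on $n$ i.i.d.\ examples and can afterwards compute scores $\hat f(\x,k)$. It predicts $\hat p(k|\x)\propto e^{\hat f(\x,k)}$. The scores may be arbitrary functions of $\x$, and we do not charge for normalizing them.

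\begin{thm}[Lower Bound]\label{thm:lower}
Assume Conjecture~\ref{conj:ov}. Fix $0<\delta<1$ and $a>1+\delta$, and let $n=\lceil K^a\rceil$. Let $d=d(K)$ and $B=B(K)$ be computable in time $O(K)$, with
\[
B/\log K\to\infty,\qquad d/\log K\to\infty,\qquad d=K^{o(1)} .
\]
Then no learner has all of the following properties for all large $K$:
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
\item training takes time at most $nK^{1-\delta}$;
\item computing one score takes time at most $nK^{-\delta}$;
\item the expected excess risk is at most $K^{1+\delta/6}/n$ for every correctly specified distribution.
\end{enumerate}
This remains true if the learner is also given a pilot in $\Omega_B$, and (3) is required only for pilots whose logits are within $\log2$ of the true logits on the support of $\x$.
\end{thm}

Every estimator of $\bT$ has property (2), which only prevents a learner from postponing its work until prediction time. When $B=K^{o(1)}$, Corollary~\ref{cor:stat} shows that excess risk $K^{1+o(1)}/n$ is attainable in time $nK^{1+o(1)}$. So a speedup by $K^\delta$ costs a factor $K^{\delta/6-o(1)}$ in risk.

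Theorems~\ref{thm:main} and~\ref{thm:lower} thus give a dichotomy for $\omega(\log K)\le d\le K^{o(1)}$ and $B\le K^{o(1)}$. Take $n=K^a$, and consider the exponent of $K$ in the time per example needed for excess risk $K^{1+o(1)}/n$. If $B=O(\log K)$, the exponent tends to $0$ as $a$ grows. If $B=\omega(\log K)$ and the conjecture holds, it equals $1$ for every $a\ge2$.

The hard distributions in the proof are strongly conditionally imbalanced. With the true probabilities and $\gamma=2$, LUS would keep only $O(K^{1+\delta/6})$ examples on average, however large $a$ is. The informative subsample is small, and the difficulty lies in finding it.

\section{Local Label Sampling Algorithm}\label{sec:algo}

Algorithm~\ref{algo:LLS} collects the steps. It needs no preliminary estimate. The tables are rebuilt with fresh Gaussian vectors in every round, so that they are independent of the pilot they are used for. The constants were chosen to keep the proofs short, and we make no claim about practical speed.

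\begin{algorithm}[ht]
\caption{The LLS Algorithm for Multi-Class Logistic Regression.}
\label{algo:LLS}
\begin{algorithmic}[1]
\STATE Given $B$ and $\kappa$, let $r$ be the smallest positive integer with $340B\log(1+nr)\le\kappa r$.
\STATE Set $m=nr$, $\beta=1/(4m^2)$, $H=\lceil\log_2(n/K)\rceil$ and $\bl=\bm0$.
\FOR{$\lceil24B\log m\rceil$ rounds}
\STATE If $\Lambda\le K$, build the tables for $\bl$ and draw all $u_{ij},u'_{ij}$ with the chain in Eq.~\eqref{eq:mh}. Otherwise draw them exactly, by scoring all classes.
\STATE Compute $\hat\bD$ as in step (2) of Section~\ref{sec:method}, using Lemma~\ref{lem:solver}.
\STATE Replace $\bl$ by $\bl+\hat\bD$.
\ENDFOR
\STATE Output $\hat\bT_{LLS}=\bl$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

We studied subsampling for linear multi-class logistic regression with running time as the measure of cost. For parameter norms $O(\log K)$ and a sufficiently large power of $K$ examples, the full-sample estimator can be computed to statistical precision while paying an arbitrarily small power of $K$ per example. For larger norms and superlogarithmic dimension, the planted orthogonal vectors conjecture rules out a polynomial saving at comparable accuracy, even with a good pilot.

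Several questions remain. First, uniform sampling buys a speedup of $K^\delta$ with a factor of about $K^\delta$ in risk, while our lower bound gives $K^{\delta/6}$. Second, we do not know whether the exponent $B^2/\log(n/K)$ is optimal, or whether the lower bound follows from a worst-case conjecture. Finally, our analysis uses the linearity of the logits, whereas the framework of \cite{han2020} allows nonlinear models.

\appendix

\section{Proofs}\label{app:proofs}

We begin with two lemmas.

\begin{lem}\label{lem:cumulant}
If $\xi$ has mean zero and takes values in an interval of length $1$, then
\[
\tfrac13\E\xi^2\le\log\E e^\xi\le\E\xi^2 .
\]
\end{lem}
\begin{proof}
Since $|\xi|\le1$, we have $e^\xi\le1+\xi+\xi^2$, which gives the upper bound. Let $\psi(s)=\log\E e^{s\xi}$. Then $\psi''(s)$ is the variance of $\xi$ under the density $e^{s\xi}/\E e^{s\xi}$. This density is at least $e^{-s}$, so $\psi''(s)\ge e^{-s}\E\xi^2$. Hence $\psi(1)=\int_0^1(1-s)\psi''(s)\,ds\ge e^{-1}\E\xi^2$.
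\end{proof}

\begin{lem}\label{lem:solver}
For any values of the simulated labels, step (2) of Section~\ref{sec:method} can be carried out with $O(md\log m)$ operations.
\end{lem}
\begin{proof}
We use Theorem~1 of \cite{ssz2016}, which states the following. Let
\[
P(\bm w)=\frac1m\sum_{j=1}^m\phi(\bm a_j^\top\bm w)+\tau g(\bm w).
\]
Here $\phi$ is convex with an $\ell_0$-Lipschitz derivative, $\|\bm a_j\|^2\le A$, and $g$ is $1$-strongly convex and may take the value $+\infty$. Put $N_0=m+A\ell_0/\tau$, and let $\varepsilon_0$ bound the dual suboptimality of the zero dual vector. Then proximal stochastic dual coordinate ascent reaches expected primal suboptimality $\varepsilon$ after $\lceil N_0\log(N_0\varepsilon_0/\varepsilon)\rceil$ steps. A step evaluates one $\phi'(\bm a_j^\top\bm w)$, adds a multiple of $\bm a_j$ to a running vector $\bm v$, and sets $\bm w=\nabla g^*(\bm v)$.

Let $\bm e_k$ be the standard basis of $\R^K$. Take $\phi(z)=z^2$, $\bm a_{ij}=(\bm e_{u_{ij}}-\bm e_{u'_{ij}})\otimes\x_i$ and $\tau=1/m$. With $\bm s=\sum_{i,j}(\bm e_{y_i}-\bm e_{u_{ij}})\otimes\x_i$, let $g(\bD)=\|\bD\|^2/2-\bm s^\top\bD$ on $\mathcal C_{\bl}$ and $g=+\infty$ elsewhere. Then $-P$ is the objective of step (2), and $N_0=5m$.

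The optimal value is at most $P(\bm0)=0$. The initial dual value is $\tau\min g\ge-1$, because $\bm s^\top\bD\le m$ on $\mathcal C_{\bl}$. So we may take $\varepsilon_0=1$, and $O(m\log m)$ steps give $\varepsilon=1/m$.

The point $\nabla g^*(\bm v)$ is the projection of $\bm v+\bm s$ on $\mathcal C_{\bl}$, which is computed separately for each class. A step changes at most two classes, so it costs $O(d)$. Initialization costs $O((m+K)d)=O(md)$.
\end{proof}

We will also use two standard facts. A ball of radius $b$ in $\R^d$ contains an $\varepsilon$-net with at most $(1+2b/\varepsilon)^d$ points. If $\E e^{X_j}\le1$ for $j=1,\ldots,N$, then $\E\max_jX_j\le\log N$.

\subsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}
Consider one round with pilot $\bl$, and suppose first that the labels are drawn exactly. For $\bD\in\mathcal C_{\bl}$ all $\Delta_i(k)$ lie in $[-1/2,1/2]$. Hence $|I(\bD)|\le1$, and Lemma~\ref{lem:cumulant} and Eq.~\eqref{eq:I} give
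\begin{equation}\label{eq:sandwich}
G(\bD)-V(\bD)\le I(\bD)\le G(\bD)-V(\bD)/3 .
\end{equation}

(1) \emph{The objective does not overstate the gain.} Fix $\bD\in\mathcal C_{\bl}$ and write $V_i=\E_i\xi_i(u)^2$. We have $\hat Q(\bD)-G(\bD)=m^{-1}\sum_{i,j}Z_{ij}$, where the variables
\[
Z_{ij}=-\xi_i(u_{ij})-\big(\xi_i(u_{ij})-\xi_i(u'_{ij})\big)^2
\]
are independent. They satisfy $|Z_{ij}|\le2$ and $\E Z_{ij}=-2V_i$. Since $|\xi_i(u_{ij})-\xi_i(u'_{ij})|\le1$, we also have $\E Z_{ij}^2\le2V_i+4V_i=6V_i$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E e^{Z_{ij}/6}\le1-V_i/3+V_i/6\le e^{-V_i/6}.
\]
Multiplying these bounds and using the left side of Eq.~\eqref{eq:sandwich} gives
\[
\E\exp\Big\{\frac m6\big(\hat Q(\bD)-I(\bD)\big)\Big\}\le1 .
\]
Take a $1/m$-net in each of the $K$ balls that form $\mathcal C_{\bl}$. The product of these nets has at most $(1+m)^{dK}$ points. Moving each $\bD_k$ by at most $1/m$ within its ball changes $\hat Q$ by at most $6/m$ and $I$ by at most $2/m$. Therefore
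\begin{equation}\label{eq:uniform}
\E\sup_{\bD\in\mathcal C_{\bl}}\big(\hat Q(\bD)-I(\bD)\big)\le\frac{6dK\log(1+m)+8}{m}.
\end{equation}

(2) \emph{Some step has a large objective.} Let $\bm W=(\hat\bT_{full}-\bl)/(4B)$. Both $\bm W$ and $\bm W/6$ lie in $\mathcal C_{\bl}$. Since $\hat L_n$ is concave, $I(\bm W)\ge\gap(\bl)/(4B)$. By Eq.~\eqref{eq:EQ} and the right side of Eq.~\eqref{eq:sandwich},
\[
\E\hat Q(\bm W/6)=\frac16\Big(G(\bm W)-\frac{V(\bm W)}3\Big)\ge\frac{\gap(\bl)}{24B}.
\]
The penalty at $\bm W/6$ is at most $K/(288m)$, and the optimization error is at most $1/m$. Together with Eq.~\eqref{eq:uniform}, this shows that
\[
\E I(\hat\bD)\ge\frac{\gap(\bl)}{24B}-\frac{6dK\log(1+m)+9+K/288}{m}.
\]

(3) \emph{The recursion.} Since $|I|\le1$, changing the law of the labels by $1/(2m)$ in total variation changes $\E I(\hat\bD)$ by at most $1/m$. As $dK\log(1+m)\ge K\log 2$ and $K\ge2$, we obtain
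\[
\E\gap(\bl+\hat\bD)\le\Big(1-\frac1{24B}\Big)\gap(\bl)+\frac{14\,dK\log(1+m)}{m}.
\]
We have $\gap(\bm0)\le2B$, because $p_{\bT}(k|\x)\le e^{2B}/K$ on $\Omega_B$. After $T\ge24B\log m$ rounds the expected gap is at most
\[
\frac{2B}{m}+\frac{336\,BdK\log(1+m)}{m}\le\frac{340\,BdK\log(1+m)}{m}.
\]
The operation count is Lemma~\ref{lem:solver}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sampler}}
\begin{proof}
(1) \emph{Cost.} For one table, compute all products $\bl_k^\top\bm g_l$ with $O(KHd)$ operations. Visit the sign patterns in an order in which consecutive patterns differ in one sign. Updating the $K$ logits and storing the distribution then costs $O(K)$ per pattern. For a draw, computing the signs costs $O(RHd)$. One step of the chain needs a binary search in one stored distribution, $R$ lookups to evaluate $q(k')$, and one inner product. It costs $O(d+R)$.

(2) \emph{One table covers a given class with probability at least $1/2$.} Fix a unit vector $\x$ and write $p(k)=p_{\bl}(k|\x)$. Decompose a standard Gaussian vector $\bm g$ along $\x$ and its orthogonal complement. This shows that $\sign(\bm g^\top\x)\,\bl_k^\top\bm g$ is distributed as $b_1|N_1|+b_2N_2$. Here $N_1,N_2$ are independent standard normal variables, $b_1=\bl_k^\top\x$ and $b_1^2+b_2^2=\|\bl_k\|^2\le B^2$.

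This is a $B$-Lipschitz function of $(N_1,N_2)$ with mean $b_1\sqrt{2/\pi}$. By Gaussian concentration, its centered moment generating function at $s$ is at most $e^{s^2B^2/2}$. Let $\zeta_k=\bl_k^\top(\z(\x)-\x)$. By Eq.~\eqref{eq:z} and independence,
\[
\E e^{\pm\zeta_k}\le e^{\sigma^2/2},\qquad\sigma^2=\frac{\pi B^2}{2H}.
\]
The ratio of the target to the stored distribution is
\[
\frac{p(k)}{p_{\bl}(k|\z(\x))}=e^{-\zeta_k}\sum_{j=1}^Kp(j)e^{\zeta_j}.
\]
By the Cauchy--Schwarz inequality, the square root of this ratio has mean at most $e^{\sigma^2/2}$. By Markov's inequality, the ratio is at most $4e^{\sigma^2}=\Lambda$ with probability at least $1/2$.

(3) \emph{The chain mixes.} The $R$ tables are independent. So, except with probability $K2^{-R}\le\beta/2$, we have $q(k)\ge p(k)/(R\Lambda)$ for all $k$. The chain is reversible with respect to $p$. On this event its transition probability from $k$ to $k'$ is at least
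\[
\min\Big\{q(k'),\ p(k')\frac{q(k)}{p(k)}\Big\}\ge\frac{p(k')}{R\Lambda}.
\]
After $J$ steps its law is therefore within $(1-1/(R\Lambda))^J\le\beta/2$ of $p$. Thus the total variation error of one draw, given the tables, has mean at most $\beta$. Given the tables the $N$ draws are independent, so their errors add. Averaging over the tables completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By Theorem~\ref{thm:sampler}, the $2m$ labels of a round have total variation error at most $2m\beta=1/(2m)$. Theorem~\ref{thm:conv} and the choice of $r$ give the bound on the gap.

Put $\ell=\log(nB/\kappa)$. Then $r=O(B\ell/\kappa)$, the number of rounds is $O(B\ell)$, and $H$, $R$ and $\log m$ are $O(\ell)$. Since $H\ge\log_2(n/K)$ and $(\pi\log2)/2<1.1$,
\[
\Lambda\le4\exp\{1.1B^2/\log(n/K)\}.
\]
Since $K2^H\le2n$, the tables of a round cost $O(\ell^2nd)$. A draw costs $O(\ell^3d\Lambda)$ with tables and $O(dK)$ without them. A round therefore costs $O(m\ell^3d\min\{K,\Lambda\})$, including step (2). Multiplying by the number of rounds gives Eq.~\eqref{eq:time}. The last claim follows by substitution.
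\end{proof}

\subsection{Proof of Corollary \ref{cor:stat}}
\begin{proof}
(1) The identity in Eq.~\eqref{eq:I} holds for every $\bD$. Apply it with $\bl=\hat\bT_{full}$ and $\bD=\hat\bT_{LLS}-\hat\bT_{full}$. The directional derivative $G(\bD)$ is at most zero, because $\hat\bT_{full}$ is optimal on the convex set $\Omega_B$. Also
\[
\log\E_ie^{\xi_i(u)}=\KL\big(p_{\bl}(\cdot|\x_i)\,\|\,p_{\bl+\bD}(\cdot|\x_i)\big).
\]
So the average divergence is at most $\gap(\hat\bT_{LLS})$.

(2) The divergence above equals $\int_0^1(1-s)\Var_s(\Delta_i(u))\,ds$, where the variance is taken under $p_{\bl+s\bD}(\cdot|\x_i)$. All of these probabilities are at least $p_{\min}=e^{-2B}/K$. The variance is thus at least $p_{\min}^2\sum_{k<K}(\Delta_i(k)-\Delta_i(K))^2$. Hence
\[
\gap(\hat\bT_{LLS})\ge\frac{p_{\min}^2}{2}\,\lambda_{\min}\Big(\frac1n\sum_i\x_i\x_i^\top\Big)\,\|c(\bD)\|^2 .
\]
The eigenvalue converges to a positive limit, and $n\,\E\gap(\hat\bT_{LLS})\le\kappa dK\to0$.

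(3) We follow the usual Hellinger argument \cite{zhang2006}. Define
\[
h^2(\bT)=1-\E_{\x}\sum_k\sqrt{p_{\bT^0}(k|\x)p_{\bT}(k|\x)},\qquad
X(\bT)=h^2(\bT)+\tfrac12\big(\hat L_n(\bT)-\hat L_n(\bT^0)\big).
\]
For fixed $\bT$, $\E e^{nX(\bT)}=e^{nh^2}(1-h^2)^n\le1$. Moving each $\bt_k$ by at most $1/n$ changes $X$ by at most $3/n$. A net therefore gives
\[
\E\sup_{\Omega_B}X\le\frac{dK\log(1+2Bn)+3}{n}.
\]
Since $\hat L_n(\hat\bT_{LLS})-\hat L_n(\bT^0)\ge-\gap(\hat\bT_{LLS})$, it follows that $\E h^2(\hat\bT_{LLS})=O(dK\log(Bn)/n)$.

Finally, $t\log t-t+1\le(2+\max\{0,\log t\})(\sqrt t-1)^2$ for all $t>0$. Apply this with $t=p_{\bT^0}/p_{\bT}\le e^{4B}$, multiply by $p_{\bT}$ and sum over the classes. The excess risk of $p_{\bT}$ is then at most $2(2+4B)h^2(\bT)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Fix an integer $C\ge18(a+1)$. Given the list length $M$, set
\[
K=\lfloor M^{1/C}\rfloor,\qquad
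D=\Big\lfloor\min\Big\{d-1,\ \frac{B^2}{4\log_2M}\Big\}\Big\rfloor,\qquad
\alpha=\frac{D}{\log_2M},\qquad
w=\Big\lfloor\frac{p_MD}{2}\Big\rfloor .
\]
All statements below are for large $M$. The assumptions give $\alpha\to\infty$ and $D=K^{o(1)}$. We have $p_M^2\le4/\alpha$ and $p_M^2\sim(4\log2)/\alpha$. It follows that
\begin{equation}\label{eq:params}
2w\le B,\qquad \frac{p_MD}{\log M}\to\infty,\qquad \mu:=\frac{w^2}{D}\sim\log M .
\end{equation}
From now on, a \emph{set} is a subset of $\{1,\ldots,D\}$ with exactly $w$ elements.

A \emph{detector} is a randomized algorithm that receives sets $v_1,\ldots,v_{K-1}$ and $b_1,\ldots,b_n$, and returns one bit for each $v_k$. Choose $k<K$ and $i\le n$ uniformly. Let $P_0$ be the probability that bit $k$ equals $1$ when all the sets are independent and uniform. Let $P_1$ be the same probability when $b_i$ is instead uniform among the sets disjoint from $v_k$. The \emph{advantage} of the detector is $P_1-P_0$. The theorem follows from the next two lemmas.

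\begin{lem}\label{lem:detector}
A learner with properties (1)--(3) of Theorem~\ref{thm:lower}, with or without a pilot, yields a detector with running time $O(nK^{1-\delta})$ and advantage at least $K^{-\delta/5}$.
\end{lem}

\begin{proof}
(1) \emph{A family of distributions.} Put $\varepsilon=K^{1+\delta/6}/n$ and $\rho=432\varepsilon/(K-1)$. Note that $\varepsilon\to0$. Let $\nu_0$ be the uniform law on sets, and let $\nu_k$ be the uniform law on sets disjoint from $v_k$. We identify a set $b$ with the unit vector
\[
\x(b)=\big(\bm1_b/\sqrt{2w},\ 1/\sqrt2,\ 0,\ldots,0\big)\in\R^d,
\]
where $\bm1_b\in\{0,1\}^D$ is its indicator. For $t\in[1/2,2]^{K-1}$, define a law $Q_{v,t}$ of $(b,y)$ as follows. Choose a \emph{source} $k\in\{1,\ldots,K-1\}$ with probability $\rho(1+t_k)$, and source $0$ with the remaining probability. The latter is at least $1/2$. Given source $k\ge0$, draw $b\sim\nu_k$ and $y\sim q_k$ independently, where $q_0$ is the point mass $\delta_K$ at class $K$ and
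\[
q_k(k)=\frac1{1+t_k},\qquad q_k(K)=\frac{t_k}{1+t_k}\qquad(1\le k<K).
\]
This law is affine in $t$, with
\begin{equation}\label{eq:deriv}
\frac{\partial Q_{v,t}}{\partial t_k}=\rho\,(\nu_k-\nu_0)\otimes\delta_K .
\end{equation}

(2) \emph{The distributions are almost correctly specified.} Let $\bt^0_K=\bm0$, and for $k<K$ let
\[
\bt_k^0=\big(-\sqrt{2w}\,\bm1_{v_k},\ -\sqrt2\log t_k,\ 0,\ldots,0\big),
\qquad\text{so that}\qquad
\bt_k^{0\top}\x(b)=-|v_k\cap b|-\log t_k .
\]
Then $\|\bt_k^0\|\le2w\le B$. Replacing every $t_k$ by $1$ gives a pilot whose logits are within $\log2$ of these. This pilot depends only on $v$, and we hand it to the learner if it requires one.

Call $b$ \emph{clean} if $|v_j\cap b|>\mu/2$ for every $j<K$ other than its source. For a clean $b$ with source $k$, the classes outside the support of $q_k$ have total unnormalized weight at most $2Ke^{-\mu/2}$. Class $K$ has weight $1$, and the weights on the support of $q_k$ are proportional to $q_k$. So $\TV(p_{\bT^0}(\cdot|\x(b)),q_k)\le2Ke^{-\mu/2}$.

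Now let $v_1,\ldots,v_{K-1}$ be independent and uniform. If $j$ is not the source, $|v_j\cap b|$ is hypergeometric with mean $\mu$. The Chernoff bound holds for sampling without replacement \cite{hoeffding1963}, so $\P(|v_j\cap b|\le\mu/2)\le e^{-\mu/8}\le M^{-1/9}$. Averaging over $v$, the source and $b$,
\[
\E\TV\big(p_{\bT^0}(\cdot|\x(b)),q_{\rm source}\big)\le\varepsilon_1:=3KM^{-1/9}\le3K^{-2a-1}.
\]
In particular $n\varepsilon_1=o(\varepsilon)$.

Let $\D_{v,t}$ have the same feature law as $Q_{v,t}$, with labels drawn from $p_{\bT^0}$. It is correctly specified, and $\E\TV(Q_{v,t},\D_{v,t})\le\varepsilon_1$. If the learner is trained on $\D_{v,t}$, property (3) and Pinsker's inequality give $\E\TV(\hat p,p_{\bT^0})^2\le\varepsilon/2$ at a fresh feature vector. Training it on $Q_{v,t}$ changes this mean by at most $n\varepsilon_1$. So, for every fixed $t$, the learner trained on $Q_{v,t}$ satisfies
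\begin{equation}\label{eq:fit}
\E\TV\big(\hat p(\cdot|\x(b)),q_{\rm source}\big)^2\le2(\varepsilon/2+n\varepsilon_1)+2\varepsilon_1\le2\varepsilon .
\end{equation}

(3) \emph{The learner responds to $t_k$.} Draw $t_1,\ldots,t_{K-1}$ independently of each other and of $v$. Each $t_k$ equals $1/2$, equals $2$, or is uniform on $(1/2,2)$, with probability $1/3$ for each case. After training, draw a fresh $b\sim\nu_k$ and let $\chi_k$ be the indicator of $\hat f(\x(b),K)\ge\hat f(\x(b),k)$. For training on $Q_{v,t}$, define
\[
F_k(\tau)=\P(\chi_k=1\mid t_k=\tau),\qquad \tau\in[1/2,2].
\]
This is a polynomial in $\tau$, because the law of the sample is.

If $t_k=2$, then $q_k(K)-q_k(k)=1/3$, so $\chi_k=0$ forces $\TV(\hat p(\cdot|\x(b)),q_k)\ge1/6$. The same bound holds if $t_k=1/2$ and $\chi_k=1$. Source $k$ has probability at least $\rho$. Hence Eq.~\eqref{eq:fit} gives
\[
\frac{\rho}{108}\sum_{k<K}\big(1-F_k(2)+F_k(1/2)\big)\le2\varepsilon .
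\]
By the choice of $\rho$, this means that
\begin{equation}\label{eq:rise}
\frac1{K-1}\sum_{k<K}\big(F_k(2)-F_k(1/2)\big)\ge\frac12 .
\end{equation}

(4) \emph{The detector.} Given its input, the detector draws $t$ and builds $n$ examples independently. With probability $1/2$, example $i$ is $(b_i,K)$. Otherwise it is drawn from $2Q_{v,t}-\nu_0\otimes\delta_K$. This is a probability law, since source $0$ has probability at least $1/2$. The detector trains the learner. For class $k$ it outputs $\chi_k$ if $1/2<t_k<2$, and $0$ otherwise. Building the sample takes time $nK^{o(1)}$. Training and the $2(K-1)$ scores take time $O(nK^{1-\delta})$, and we stop the learner if it exceeds its time bounds.

If all input sets are independent, the examples are i.i.d.\ from $Q_{v,t}$ given $v$ and $t$. If $b_i$ is instead drawn from $\nu_k$, only the law of example $i$ changes, and it changes by $\frac12(\nu_k-\nu_0)\otimes\delta_K$. Compare this with Eq.~\eqref{eq:deriv} and apply the product rule to $Q_{v,t}^{\otimes n}$. Given $t_k=\tau$, the resulting change in $\P(\chi_k=1)$, averaged over $i$, is exactly $F_k'(\tau)/(2\rho n)$.

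The law of $t_k$ has density $2/9$ on $(1/2,2)$. By Eq.~\eqref{eq:rise},
\[
P_1-P_0=\frac1{K-1}\sum_{k<K}\frac29\int_{1/2}^2\frac{F_k'(\tau)}{2\rho n}\,d\tau\ \ge\ \frac1{18\rho n}.
\]
Since $\rho n\le864K^{\delta/6}$, this is at least $K^{-\delta/5}$ for large $K$.
\end{proof}

\begin{lem}\label{lem:amplify}
If, for all large $M$, a detector has running time $O(nK^{1-\delta})$ and advantage at least $K^{-\delta/5}$, then Conjecture~\ref{conj:ov} is false.
\end{lem}

\begin{proof}
(1) \emph{Symmetrization.} Before each call to the detector, we randomly permute the $v$'s, the $b$'s and the ground set $\{1,\ldots,D\}$. Afterwards we match each output bit to its original $v$. This does not change $P_0$ or $P_1$.

Let $\varphi(v;b_1,\ldots,b_n)$ be the probability that the bit of $v$ is $1$ when the other $K-2$ sets $v_j$ are independent and uniform. The function $\varphi$ is symmetric in the $b$'s and invariant under permutations of the ground set. These permutations act transitively on sets, and also on ordered pairs of disjoint sets. So, for independent uniform $b_1,\ldots,b_n$,
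\begin{equation}\label{eq:means}
\E\varphi(v;b_1,\ldots,b_n)=P_0,\qquad \E\varphi(v;b,b_2,\ldots,b_n)=P_1
\end{equation}
for \emph{every} $v$ and \emph{every} $b$ disjoint from $v$.

We need one more fact. If $\psi$ is a symmetric $[0,1]$-valued function of $N$ i.i.d.\ variables, then
\begin{equation}\label{eq:anova}
\Var\big(\E[\psi\mid\text{the first $g$ variables}]\big)\le\frac{g}{4N}.
\end{equation}
Indeed, in the orthogonal (Hoeffding) decomposition of $\psi$, conditioning multiplies the total variance of the terms of order $j\ge1$ by $\binom gj/\binom Nj\le g/N$, and $\Var\psi\le1/4$.

(2) \emph{The algorithm.} Given an instance of the planted orthogonal vectors problem, replace each vector by a uniformly random $w$-subset of its support. If some support is too small, answer ``null''. By Eq.~\eqref{eq:params}, this has probability at most $2Me^{-p_MD/8}=o(1)$. We condition on the contrary. By symmetry the resulting sets are independent and uniform, except that a planted pair becomes a uniform disjoint pair.

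Put $s=\lceil K^{9\delta/20}\rceil$ and $g=\lfloor n/s\rfloor$. Pad the two lists with fresh uniform sets until their lengths are multiples of $K-1$ and of $g$, respectively. Split the second list into groups of size $g$.

For each group $\G$, repeat the following $s$ times. Split the first list uniformly at random into batches of size $K-1$. Run the detector on each batch, with the $b$'s consisting of $\G$ and $n-g$ fresh uniform sets. Let $\hat F(v,\G)$ be the average of the $s$ bits obtained for $v$. Also let $\hat P_0$ be the average of the first bit over $s$ runs on entirely fresh independent inputs.

We \emph{flag} $(v,\G)$ if $\hat F(v,\G)-\hat P_0\ge K^{-\delta/5}/2$. For every flagged pair, test the original vector of $v$ against the original vectors of $\G$, skipping the padding. Answer ``planted'' if and only if an orthogonal pair is found.

(3) \emph{Correctness.} Fix the positions of $v$ and $\G$. Consider the sets that share a batch with $v$ in the $s$ repetitions. Except with probability $O(s^2K^2/M)=O(1/K)$, they occupy distinct positions, none of which is the planted one. This event is independent of the values of the sets. On it, given $v$ and $\G$, the $s$ bits are i.i.d.\ with mean
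\[
\Phi(v,\G)=\E\big[\varphi(v;\G,\text{fresh sets})\mid v,\G\big].
\]
Suppose $(v,\G)$ does not contain both members of a planted pair. By Eqs.~\eqref{eq:means} and~\eqref{eq:anova}, $\Phi$ has mean $P_0$ and variance at most $g/(4n)\le1/(4s)$. If it contains both, $\Phi$ has mean $P_1$ and variance at most $(g-1)/(4(n-1))\le1/(4s)$.

In either case $\hat F-\hat P_0$ has variance at most $3/(4s)$ on this event. By Chebyshev's inequality, the probability of wrongly flagging $(v,\G)$, or of wrongly failing to flag it, is at most
\[
\frac{3K^{2\delta/5}}{s}+O(1/K)=O(K^{-\delta/20}).
\]
A planted pair is therefore found with probability $1-o(1)$. A null instance contains an orthogonal pair with probability at most $M^2(1-p_M^2)^D=M^{-2}$.

(4) \emph{Time.} There are $O(M^2s^2/(nK))$ calls to the detector, which take total time $O(M^2K^{-\delta/10})$. The tests take expected time $O(M^2DK^{-\delta/20})$. Since $D=K^{o(1)}$, the expected total is $O(M^{2-\delta/(25C)})$. By Markov's inequality, stopping after $M^{2-\delta/(30C)}$ steps adds only $o(1)$ to the error probability. This contradicts Conjecture~\ref{conj:ov}, and completes the proof of the lemma and of Theorem~\ref{thm:lower}.
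\end{proof}

\end{document}
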